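# STABLE IDENTIFICATION OF SMOOTHED UNDERDETERMINED MIXTURES ALMOST UP TO THE COUNTING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $J$ sensors, the fourth-order cumulant generically determines a mixture of up to about $J^3/24$ real or $J^3/8$ complex sources. This algebraic fact says nothing about inexact cumulants. In this paper we prove a stable version, for large $J$ and any fixed fraction below one of these counting bounds. The mixing vectors are arbitrary bounded vectors with a Gaussian perturbation of inverse polynomial size. With high probability, every polynomially bounded decomposition of the same length that nearly fits the cumulant is close to the true one, term by term. The error is amplified by at most $J^{O(\log\log J)}$, and by at most a polynomial for $J^{3-\gamma}$ sources with $\gamma>0$ fixed. The result concerns identifiability and does not provide an efficient algorithm.

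## 1. INTRODUCTION

We consider the model of Independent Component Analysis (ICA),

$$Y=\mathbf MX+N,\tag{1}$$

over $\mathbb K=\mathbb R$ or $\mathbb C$, with $J$ sensors, $R$ independent sources of nonzero kurtosis, and independent Gaussian noise. After the moduli of the kurtoses are absorbed in the columns of $\mathbf M$, the cumulant $\mathrm{Cum}\{Y,Y^*,Y^*,Y\}$ becomes

$$\mathcal C(a)=\sum_{r=1}^R\kappa_r\,\varphi(a_r),\qquad \varphi(y)=y\otimes\bar y\otimes\bar y\otimes y,\qquad\kappa_r=\pm1.\tag{2}$$

Counting parameters shows that generic uniqueness of (2) is impossible beyond

$$R_*(J)=\frac1J\binom{J+3}{4}\ \ \text{(real case)},\qquad R_*(J)=\frac{J^2(J+1)^2}{4(2J-1)}\ \ \text{(complex case)}.$$

Building on [7], De Lathauwer, De Moor, Vandewalle and Cardoso [10] computed the decomposition for $R=O(J^2)$. They expected uniqueness to persist up to the generic rank, but described the problem beyond the quadratic range as very ill-conditioned [10, Section 4 and Remark 2].

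The expectation on uniqueness has been confirmed. The real case is settled in [1, 8], and the complex case is covered up to $R_*-O(J)$ in [15]. These results give no error bound. Polynomial error bounds are known for $R=O(J)$ under a robust Kruskal condition [4]. In the smoothed model of [3], where arbitrary vectors are slightly perturbed at random, they are known for $R=O(J^2)$, with efficient algorithms [5, 14]. Rank $J^3/\mathrm{polylog}\,J$ is reached in subexponential time in [12], for exact tensors whose components are uniformly random sign vectors. We know of no earlier polynomial or quasi-polynomial error bound for smoothed fourth-order tensors beyond the quadratic range.

Section 2 states such a bound for $R\le(1-\varepsilon)R_*$. Section 3 collects small-ball estimates. Section 4 contains the main idea: a second decomposition that depends linearly on the first must essentially coincide with it. Sections 5 to 7 derive three reductions, and Section 8 combines them.

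## 2. MAIN RESULT

Fix $\Lambda\ge J$ and the signs $\kappa_r$. The mixing vectors are

$$a_r=a_r^0+\rho_rg_r,\qquad \|a_r^0\|\le1,\qquad 1/\Lambda\le\rho_r\le1,\tag{3}$$

in which the $a_r^0$ are arbitrary and the real coordinates of the $g_r$ are independent standard Gaussians. Tensors carry the Frobenius norm. A competing decomposition is written $\mathcal C'(b)=\sum_{r=1}^R\kappa_r'\varphi(b_r)$, with $\kappa'_r=\pm1$.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there are constants $C$ and $J_0$ with the following property. Let $J\ge J_0$ and $R\le(1-\varepsilon)R_*(J)$, and put

$$\ell=\log\Big(2+\frac{\log J}{\log(J^3/R)}\Big).$$

With probability at least $1-1/\Lambda$ under (3), for all $b_1,\dots,b_R$ of norm at most $\Lambda$ and all signs $\kappa'_r$, there is a permutation $\pi$ such that

$$\max_r\big\|\kappa_r\varphi(a_r)-\kappa'_{\pi(r)}\varphi(b_{\pi(r)})\big\|\le\Lambda^{C\ell}\,\|\mathcal C(a)-\mathcal C'(b)\|.\tag{4}$$

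We always have $\ell=O(\log\log J)$. If $R\le J^{3-\gamma}$, then $\ell\le\log(2+1/\gamma)$.

The following conventions are used in the proof. The number $J$ is large, and implied constants are absolute unless indicated. The bound $\max_r\|a_r\|\le\Lambda/2$ fails with probability at most $\Lambda^{-2}$. When we estimate the probability that a later assertion fails, we count only outcomes satisfying this bound.

A matrix acts on a family of vectors by $(\mathbf Qa)_i=\sum_rq_{ir}a_r$, and $P_U$ is the orthogonal projection on $U$. A ball of radius $\delta^{-O(1)}$ in dimension $n$ has a $\delta$-net of size $\delta^{-O(n)}$.

We call $b$, with its signs, a *$\delta$-solution* if all $\|b_r\|\le\Lambda$ and $\|\mathcal C(a)-\mathcal C'(b)\|\le\delta$. We call it an *$(s,U,\delta)$-match* if, after reordering its terms and multiplying the $b_r$ by unit-modulus scalars,

$$\kappa'_r=\kappa_r\quad\text{and}\quad\|P_U(b_r-a_r)\|\le\delta$$

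for all but at most $s$ indices $r$.

## 3. SMALL-BALL ESTIMATES

A Gaussian vector with arbitrary mean is *$\lambda$-smooth* if its real covariance is at least $\lambda^2\mathbf I$. Let $g$ be such a vector, and let the product of the $k$ largest singular values of $\mathbf L$ be at least $\sigma^k$. Bounding the density in the corresponding directions gives, for every $y$,

$$\Pr(\|\mathbf Lg-y\|\le\delta)\le(\delta/(\lambda\sigma))^k.\tag{5}$$

We use two further standard tools. The first is the Carbery–Wright inequality [6]: a real polynomial $p$ of degree $n$ in Gaussian variables satisfies

$$\Pr(|p|\le t^n\|p\|_{L^2})=O(nt).\tag{6}$$

The second is *decoupling*, as in [9]. Let an event of probability $p$ depend on independent variables, and take an independent second copy of $q$ of them. By $q$ applications of the Cauchy–Schwarz inequality, the event holds for all $2^q$ choices of copies with probability at least $p^{2^q}$.

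The next two theorems are variants of estimates in [2, 3, 5]. We need an explicit exceptional subspace, so we include proofs.

**Theorem 2.** Let $H$ be a finite-dimensional inner product space and let $F\subset H\otimes\mathbb K^m$ have dimension $f$. Let $0<\beta\le1/2$, $\sigma>0$ and $0<\eta\le1/(2f+2)$. There is a subspace $F'\subset H$ of dimension at most $f/((1-\beta)m)$ such that, whenever $\mathrm{dist}(y,F')\ge\sigma$, the map $u\mapsto P_{F^\perp}(y\otimes u)$ has at least $\beta m$ singular values $\ge\eta\sigma$.

*Proof:* Call $y$ bad if the last property fails. The map then has norm at most $\eta\sigma$ on a subspace $U_y$ of dimension greater than $(1-\beta)m$. Put $p=\lfloor f/((1-\beta)m)\rfloor+1$.

If $y_1,\dots,y_p$ are bad, counting dimensions gives $u_i\in U_{y_i}$, not all zero, such that $\xi=\sum y_i\otimes u_i$ is orthogonal to $F$. Hence $\|\xi\|\le p\eta\sigma\max_i\|u_i\|$. For the maximizing $i$, the vector $y_i$ therefore lies within $p\eta\sigma$ of the span of the other $y_j$.

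Take a finite set of bad vectors spanning at least $p$ dimensions, and choose $y_1,\dots,y_p$ in it with maximal volume. By maximality, the whole set lies within $p\eta\sigma$ of the span of the $y_j$, $j\ne i$. Thus every finite set of bad vectors lies within $p\eta\sigma<\sigma$ of a subspace of dimension at most $p-1$. By compactness of the Grassmannian, one subspace serves for all bad vectors. ■

**Theorem 3.** Let $F\subset(\mathbb K^m)^{\otimes3}$ have dimension $f\le m^3/8$, and let $0<\eta\le1/(2f+2)$. Let $u_1,u_2,u_3$ be independent, with $u_i$ being $\lambda_i$-smooth.

(a) For each $\sigma>0$ there is a subspace $W$ of dimension at most $4f/m^2$ such that $\mathrm{dist}(y,W)\ge\sigma$ implies

$$\Pr\big(\mathrm{dist}(y\otimes u_2\otimes u_3,F)<\eta^4\lambda_2\lambda_3\sigma\big)\le2\eta^{m/2}.$$

(b) We have $\Pr\big(\mathrm{dist}(u_1\otimes u_2\otimes u_3,F)<\eta^5\lambda_1\lambda_2\lambda_3\big)\le3\eta^{m/2}$.

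*Proof:* Apply Theorem 2 with $\beta=1/2$, first to $F$ with threshold $\eta^2\lambda_2\sigma$ and then to $F'$ with threshold $\sigma$. This defines $W$, and two uses of (5) give (a). Since $\dim W\le m/2$, Eq. (5) also gives $\mathrm{dist}(u_1,W)\ge\eta\lambda_1$ except with probability $\eta^{m/2}$. This proves (b). ■

**Theorem 4.** Let $F\subset H\otimes\mathbb K^m$ be fixed, and let random $\xi_1,\dots,\xi_t\in H$ be revealed in order. Put $F_j=F+\sum_{i<j}\xi_i\otimes\mathbb K^m$. Suppose that, given the past, with probability at least $1-q$ the map $w\mapsto P_{F_j^\perp}(\xi_j\otimes w)$ has at least $k$ singular values $\ge\sigma$. Let $(w_1,\dots,w_t)$ be $\lambda$-smooth conditionally on data that determine all $\xi_j$ and a tensor $\mathcal Z$. Then

$$\Pr\Big(\mathrm{dist}\Big(\mathcal Z+\sum_j\xi_j\otimes w_j,\,F\Big)\le\delta\Big)\le(4q)^{t/2}+(\delta/(\lambda\sigma))^{kt/2}.$$

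*Proof:* At least half of the steps succeed, except with probability $2^tq^{t/2}$. For each successful step, take the right singular vectors $w$ in question and list the tensors $P_{F^\perp}(\xi_j\otimes w)$. Projection on $F_j^\perp$ shows that each lies at distance at least $\sigma$ from the span of its predecessors. Now apply (5). ■

For $F=0$, step $j$ succeeds with $k=m$ as soon as $\xi_j$ is at distance at least $\sigma$ from the span of the earlier $\xi_i$.

## 4. RIGIDITY

In this section, $a$ and $b$ consist of $s\le J^3$ vectors in $V=\mathbb K^{4m}$, with $3\le m\le J/4$. The family $a$ is distributed as in (3), and both sets of signs are fixed.

**Theorem 5.** There is an absolute constant $C$ such that the following holds. Let $\Gamma\ge\Lambda$, $h\ge C$, $\delta=\Gamma^{-h}$ and $k>0$, and suppose that $k'=Ch^3k\le m^3$. Fix an $s\times s$ matrix $\mathbf G$ of operator norm at most $\Gamma$, and a subspace $E\subset\mathbb K^s$ of dimension at most $k$. Except with probability $\delta^{km}$, every $\Gamma\delta$-solution $b$ with

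$$\mathrm{dist}(a-\mathbf Gb,\;E\otimes V)\le\Gamma\delta\tag{7}$$

is a $(k',U,\Gamma^C\delta)$-match for some $U\subset V$ of codimension at most $k'/m^2$.

*Proof:* Suppose that a counterexample $b$ exists on an event of probability greater than $\delta^{km}$. Put $\eta=\Gamma^{-4}$, and split each vector of $V$ into four blocks of length $m$, indicated by superscripts.

*Step 1: $b$ is an affine function of $a$.* Let $\mathbf G$ have $k_1$ singular values below $\Gamma^{-6}$. By (7), $a$ lies within $2\Gamma^{-3}$ of a fixed subspace of codimension at least $4m(k_1-k)$. Eq. (5) gives $\delta^{km}\le\Gamma^{-m(k_1-k)}$, so $k_1=O(hk)$.

Replace these singular values by one, and let $\mathbf Q$ be the inverse of the resulting matrix. Its singular values lie in $[\Gamma^{-1},\Gamma^6]$. The vector $b-\mathbf Qa$ has norm at most $\Gamma^{O(1)}$ and lies within $\Gamma^7\delta$ of a fixed subspace of dimension $O(hkm)$. Take a net in this subspace. By the pigeonhole principle there is a fixed $c$ such that, with probability at least $\delta^{O(hkm)}$, some counterexample satisfies $\|b-\mathbf Qa-c\|\le\Gamma^{O(1)}\delta$. On this event,

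$$\|\mathcal C(a)-\mathcal C'(\mathbf Qa+c)\|\le\Gamma^{O(1)}\delta.\tag{8}$$

*Step 2: $\mathbf Q$ is a scaled permutation, up to low rank.* This step plays the role of Kruskal's permutation lemma [13]. It uses the maximal-volume principle [11].

Put $\tau=\Gamma^{C_1}\delta$ and $t=\lceil C_1h^2k\rceil$, with $C_1$ a large constant. Choose a set of rows $I$ and *disjoint* sets of columns $S_1,S_2$, all of the same size $n\le t$, that maximize

$$\tau^{-n}\,|\det\mathbf Q[I,S_1]\,\det\mathbf Q[I,S_2]|.\tag{9}$$

The empty choice has value one.

Assume first that $n=t$. Let $d_i$ and $d_i'$ be the distances of row $i$ from the span of the other rows in $\mathbf Q[I,S_1]$ and $\mathbf Q[I,S_2]$. Deleting row $i$ and one column from each set cannot increase (9). By Cramer's rule, the product of any two entries, one from the $i$th column of each inverse, has modulus at most $1/\tau$. Hence $d_id_i'\ge\tau/t$.

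Decouple (8) in the two variables $(a_r^1)_{r\in S_1}$ and $(a_r^2)_{r\in S_2}$. Let $\Delta^1,\Delta^2$ be the differences of the copies, extended by zero. Take the alternating sum of the four versions of (8), restricted to the $(1,2,3,4)$ block of the tensor. The contribution of $\mathcal C(a)$ cancels, because $S_1\cap S_2=\emptyset$. Thus, with probability at least $\delta^{O(hkm)}=\Gamma^{-O(h^2km)}$,

$$\Big\|\sum_i\kappa_i'\,(\mathbf Q\Delta^1)_i\otimes\overline{(\mathbf Q\Delta^2)_i}\otimes\overline{(\mathbf Qa^3+c^3)_i}\otimes(\mathbf Qa^4+c^4)_i\Big\|\le\Gamma^{O(1)}\delta.\tag{10}$$

Reveal the first three factors for $i\in I$, one index at a time. Given the past, they are independent and smooth with parameters $d_i/\Gamma$, $d'_i/\Gamma$ and $\Gamma^{-2}$. By Theorem 3(b), their product is at distance at least $\tau\Gamma^{-O(1)}$ from the span of the earlier products, except with probability $3\Gamma^{-2m}$. The fourth factors with $i\in I$ are jointly $\Gamma^{-2}$-smooth given all other factors in (10).

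For large $C_1$, Theorem 4 now bounds the probability of (10) by $\Gamma^{-mt/2}$, which contradicts the lower bound. Hence $n<t$, and so $n<C_1h^2k$.

For $\nu=1,2$, define $\mathbf Q^{(\nu)}$ to be zero in the columns $S_1\cup S_2$, and in the other columns to equal

$$\mathbf Q-\mathbf Q[:,S_\nu]\,\mathbf Q[I,S_\nu]^{-1}\mathbf Q[I,:].$$

Then $\mathbf Q-\mathbf Q^{(\nu)}$ has rank at most $2n$. Exchanging a column in (9) shows that $\mathbf Q[I,S_\nu]^{-1}\mathbf Q[I,p]$ has entries of modulus at most one for $p\notin S_1\cup S_2$. Hence $\|\mathbf Q^{(\nu)}\|\le\Gamma^{O(1)}$. Adding a row and two columns in (9) shows that

$$|q^{(1)}_{ip}\,q^{(2)}_{ip'}|\le\tau\qquad(p\ne p').\tag{11}$$

Since $\sigma_{\min}(\mathbf Q)\ge1/\Gamma$, each $\mathbf Q^{(\nu)}$ has at most $2n$ rows whose entries are all below $\Gamma^{-5}$ in modulus. Consider a row $i$ that has a larger entry in both matrices. As $\tau<\Gamma^{-10}$, Eq. (11) places these two entries in the same column $\pi(i)$. It also bounds all other entries of row $i$ of $\mathbf Q^{(1)}$ by $\Gamma^5\tau$.

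Using $\sigma_{\min}(\mathbf Q)\ge1/\Gamma$ again, we can make $\pi$ injective by discarding at most $2n$ further rows. Extend it to a permutation and reorder the competing terms accordingly. We obtain

$$\|\mathbf Q-\mathrm{diag}(\lambda_r)-\mathbf L\|\le\Gamma^{O(1)}\delta,\qquad\mathrm{rank}\,\mathbf L\le8n,$$

where $\lambda_r=1$ on the discarded rows, and $|\lambda_r|^{\pm1}$ and $\|\mathbf L\|$ are at most $\Gamma^{O(1)}$.

Fix $\mathbf La$ in a net and absorb it in $c$. With probability at least $\delta^{O(h^2km)}$, some counterexample now satisfies

$$\|b_r-\lambda_ra_r-c_r\|\le\Gamma^{O(1)}\delta\quad\text{for all }r.\tag{12}$$

On this event, (8) holds with $\mathrm{diag}(\lambda_r)$ in place of $\mathbf Q$.

*Step 3: the scalings and offsets are trivial.* Put

$$\mu_r=\kappa_r'|\lambda_r|^4-\kappa_r,\qquad z_r=\kappa_r'\bar\lambda_r|\lambda_r|^2c_r^1.$$

Decouple in $a^2,a^3,a^4$, and let $\Delta^2,\Delta^3,\Delta^4$ be the differences of the copies. With probability at least $\Gamma^{-O(h^3km)}$,

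$$\Big\|\sum_r(\mu_ra_r^1+z_r)\otimes\overline{\Delta^2_r}\otimes\overline{\Delta^3_r}\otimes\Delta^4_r\Big\|\le\Gamma^{O(1)}\delta.\tag{13}$$

Now put $\tau=\Gamma^{C_2}\delta$ and $t=\lceil C_2h^3k\rceil$, with $C_2$ large. Call $r$ *active* for a subspace $W$ if $|\mu_r|\ge\tau$ or $\mathrm{dist}(z_r,W)\ge2\tau\eta^{-2}$. Suppose that every $W$ of dimension at most $4(t-1)/m^2$ has at least $t$ active indices.

We select $t$ indices successively. At each step, let $F$ be the span of the products of the first three factors in (13) selected so far. Let $W$ be given by Theorem 3(a), with $\sigma=\eta\tau/\Gamma$. Select an unused active index $r$ and reveal its first three factors. Then

$$\mathrm{dist}(\mu_ra_r^1+z_r,W)\ge\sigma$$

except with probability $\eta^{m/2}$. If $|\mu_r|\ge\tau$, this follows from (5). Otherwise it follows from $\Pr(\|a_r^1\|>\eta^{-2})\le\eta^m$, which is Markov's inequality for the $m$th moment.

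Theorems 3(a) and 4 bound the probability of (13) by $\Gamma^{-mt/2}$, a contradiction for large $C_2$. Hence some $W_1$ of dimension at most $4(t-1)/m^2$ has at most $t-1$ active indices. The same argument gives $W_2,W_3,W_4$ in the other blocks.

Let $U=(W_1\oplus\dots\oplus W_4)^\perp$. For all but $4(t-1)$ indices we have $|\mu_r|<\tau$ and $\|P_Uc_r\|\le\Gamma^{O(1)}\delta$. The first inequality implies $\kappa'_r=\kappa_r$ and $\big||\lambda_r|-1\big|\le\tau$. By (12), the counterexample is a match of the required kind, which is absurd. ■

## 5. REDUCTION 1

The relation (7) will come from blocks of the cumulant that are linear in one group of sensors. Their coefficients are the cubes $\chi(y)=y\otimes\bar y\otimes\bar y$.

Let $U$ have dimension $e\ge0.9J$ over $\mathbb K$ and dimension $d$ over $\mathbb R$. The span $\mathcal X$ of $\chi(U)$ has dimension $\binom{e+2}{3}$ in the real case and $e^2(e+1)/2$ in the complex case. Since $R\le R_*$, we have:

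(i) The span of any $R$ cubes has real codimension at least $d^3/15$ in $\mathcal X$.

For $f\in\mathcal X$, the third derivative of $y\mapsto\mathrm{Re}\langle f,\chi(y)\rangle$ has squared norm $36\|f\|^2$ in the real case and $48\|f\|^2$ in the complex case. Taking adjoints gives:

(ii) The real linear map $D^3\chi:(\mathbb R^d)^{\otimes3}\to\mathcal X$ has a right inverse of norm at most one.

**Theorem 6.** For fixed $U$ with $\dim U\ge0.9J$, the matrix with columns $\chi(P_Ua_r)$ has smallest singular value at least $\Lambda^{-O(1)}$, except with probability $\Lambda^{-2}$.

*Proof:* Condition on all columns but the $r$th. By (i), some unit $f\in\mathcal X$ is orthogonal to them. The third-order Hermite component of $\mathrm{Re}\langle f,\chi(P_Ua_r)\rangle$ has $L^2$ norm at least $\Lambda^{-3}$. Apply (6) with $t=\Lambda^{-6}$ and take a union bound over $r$. Every column is then at distance at least $\Lambda^{-21}$ from the span of the others. ■

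**Theorem 7.** Fix $x_0>0$ and let $\delta\le\Lambda^{-C}$, with $C=C(\varepsilon,x_0)$ large. Except with probability $O_\varepsilon(\Lambda^{-2})$, every $\delta$-solution is an $(x_0J^3,U,\delta^{0.99})$-match for some $U$ with $\dim U\ge0.95J$.

*Proof:* Put $m=\lfloor\varepsilon J/100\rfloor$. Split the coordinates into blocks $V_0,\dots,V_p$ of size $2m$ and a smaller remainder, so that $p=O(1/\varepsilon)$. Fix $i\ge1$. Let $V=V_0\oplus V_i$, and let $H=V^\perp$ have dimension $J_1$. Then $R\le R_*(J_1)-2J$.

*Step 1: a short list on $H$.* We use [15, Theorem 1.1]. It states that an invariant irreducible cone of dimension $n_1$, in an irreducible module of dimension $n_2$, has an $R$th secant variety of dimension $Rn_1$ whenever $R\le n_2/n_1-n_1$. We apply it to the quartic Veronese cone in the real case. In the complex case we apply it to the Segre–Veronese cone of bidegree $(2,2)$, treating $a_r,\bar a_r$ as independent coordinates.

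Let $n$ be the real dimension of $H^R$. It follows that the real Jacobian of $\mathcal C$ on $H^R$ has a nonzero minor $\Psi$ of order $n_0\ge n-R$. This minor is a homogeneous integer polynomial of degree $3n_0$. Its top Hermite component gives $\|\Psi\|_{L^2}\ge\Lambda^{-3n_0}$. By (6), $|\Psi|\ge\Lambda^{-O(n)}$ except with probability $\Lambda^{-2}$.

Fix the $n-n_0$ coordinates that do not index columns of the minor. By Bézout's theorem, the $n_0$ quartics indexing its rows take any given value at no more than $4^{n_0}$ points with $\Psi\neq0$. The change of variables formula gives, for every tensor $\mathcal Z$,

$$\Pr\big(|\Psi|\ge\Lambda^{-O(n)},\ \|\mathcal C(P_Ha)-\mathcal Z\|\le\Lambda^{O(1)}\delta\big)\le\Lambda^{O(n)}\delta^{n_0}.$$

The possible values of $P_Hb$, with signs, have a $\delta$-net of size $\Lambda^{O(n)}\delta^{-n}$. By Markov's inequality, except with probability $2\Lambda^{-2}$, at most

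$$\Lambda^{O(RJ)}\delta^{-R}\tag{14}$$

net points fit $\mathcal C(P_Ha)$ within $\Lambda^{O(1)}\delta$. This list approximates $P_Hb$ for every $\delta$-solution. It depends only on $P_Ha$, which is independent of $P_Va$.

*Step 2: a match on $V$.* Condition on $P_Ha$. Let $\mathbf K$ have columns $\kappa_r\chi(P_Ha_r)$, and define $\mathbf K'$ likewise from an element of the list. For a solution approximated by this element, the $(H,H,H,V)$ block of the tensor gives

$$\|\mathbf KP_Va-\mathbf K'P_Vb\|\le\Lambda^{O(1)}\delta.\tag{15}$$

Let $\Gamma=\delta^{-1/h}$, with $h$ a large absolute constant. By Theorem 6, Eq. (7) holds with $E=0$ and $\mathbf G=\mathbf K^\dagger\mathbf K'$.

Apply Theorem 5 with $k=\theta R$, where $\theta=\theta(\varepsilon,x_0)$ is small. For $C$ and $J$ large, the product of (14) and $\delta^{km}$ is below $\Lambda^{-2}$. Doing this for every $i$, we find that each $\delta$-solution is a $(k',U_i,\delta_1)$-match. Here $\delta_1=\Gamma^{O(1)}\delta$, $k'=O(\theta R)$, and $U_i\subset V_0\oplus V_i$ has codimension at most $k'/m^2$. We choose $\theta$ so that $pk'\le m^3/2$ and $2(pk'+J^2)\le x_0J^3$.

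*Step 3: the matches agree.* Choose $W\subset V_0\cap\bigcap_iU_i$ of dimension $m$. Call $r$ *separated* if $P_Wa_r$ is at distance at least $1/\Gamma$ from zero and from all $\omega P_Wa_{r'}$ with $r'<r$ and $|\omega|=1$.

For fixed $W$, Eq. (5) bounds the conditional probability of failure by $\Gamma^{-m/2}$, even with $2/\Gamma$ in place of $1/\Gamma$. The subspaces $W$ have a $\Gamma^{-2}$-net of size $\Gamma^{O(m^2)}$. Hence, except with probability $\Gamma^{O(m^2)}(R\Gamma^{-m/2})^{J^2}\le\Lambda^{-2}$, all but $J^2$ indices are separated for every $W$.

Consider the indices $r$ that are separated and matched for all $i$. There are at least $R-pk'-J^2$ of them. For each, take the set of competing terms that agree with $a_r$ on $W$, up to phase and within $\delta_1$. These sets are nonempty and disjoint, so all but $pk'+J^2$ are singletons.

For a singleton, all $p$ matches use the same term, and their phases differ by at most $2\Gamma\delta_1$. They therefore combine into one match on $U=\bigoplus_{i\ge1}(U_i\cap V_i)$. This subspace has codimension at most $4.5m\le J/20$. The precision is $\Gamma^{O(1)}\delta\le\delta^{0.99}$. ■

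## 6. REDUCTION 2

When few terms remain unmatched, the auxiliary space $H$ can be so small that all competitors on it may be enumerated. We call a subspace *standard* if it is spanned by an initial segment of the coordinate vectors.

**Theorem 8.** There are absolute constants $C,x_1>0$ such that the following holds. Let $1\le s\le R$, $x=s/J^3\le x_1$ and $\delta\le\Lambda^{-C}$. Put $\Gamma=\max(\Lambda,\delta^{-x^{1/100}})$. Except with probability $\Lambda^{-2}$, the following implication holds for all $b$ and $U$.

Let $b$ be a $\delta$-solution and an $(s,U,\delta)$-match with $\dim U\ge J/2$. Suppose that $s\ge J^{5/3}$ or that $U$ is standard. Then $b$ is an $(sx^{1/20},U',\Gamma^C\delta)$-match with

$$\dim U'\ge\dim U-CJx^{1/9}.$$

If $U$ is standard and $s\le J^{7/4}$, then $U'$ can be taken standard.

*Proof:* Write $\delta=\Gamma^{-h}$. Then $h\le x^{-1/100}$, and $h$ exceeds any required constant when $C$ is large and $x_1$ is small. Put

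$$j=\lceil2Jx^{1/9}\rceil,\qquad k=C_3\,h\,s\,x^{1/9},$$

with $C_3$ large. Since $J^{-3}\le x\le1$, we have $s\le j^3/8$ and $kj\ge C_3hsJ^{1/3}$.

Split $U=V\oplus H$ orthogonally, with $\dim V=4m$ and $3j\le\dim H\le3j+3$. Then $m\ge J/10\ge j$. If $U$ is standard, use coordinate vectors and take $V$ standard. Otherwise, replace an orthonormal basis of $U$ by one from a $\delta$-net of size $\delta^{-O(J^2)}$.

Enlarge the unmatched set to exactly $s$ indices and subtract the matched terms. On $V\oplus H$, the remaining $s$ competing terms form a $\Lambda^{O(1)}\delta$-solution for the remaining $s$ true terms. The number of choices of the true indices and the basis is $\Gamma^{O(s)}$ in the standard case and $\Gamma^{O(s+hJ^2)}$ otherwise. In both cases it is at most $\Gamma^{kj/4}$. Fix one choice.

Take three orthogonal $j$-dimensional blocks in $H$, and let $\mathbf K$ have the $s$ columns $\kappa_r\,a_r^1\otimes\overline{a_r^2}\otimes\overline{a_r^3}$. Suppose that $n=\lfloor k\rfloor+1$ of its singular values are below $\sigma$. Choose a maximal minor in a basis of the corresponding right singular space. This yields a new basis that equals the identity on $n$ coordinates and has all entries of modulus at most one. Hence $n$ columns of $\mathbf K$ each lie within $\sigma\sqrt s$ of the span of the other $s-n$ columns.

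Condition on those other columns and apply Theorem 3(b) with $\eta=\Gamma^{-4}$. For a suitable $\sigma=\Gamma^{-O(1)}$, this event has probability at most $2^s\Gamma^{-kj}$.

Otherwise, the small right singular vectors span a space $E$ with $\dim E\le k$. Condition on $P_Ha$, and enumerate the remaining $P_Hb_r$, with signs, in a net of size $\delta^{-O(sj)}$. Each net point defines a matrix $\mathbf K'$ for which (15) holds. Inverting $\mathbf K$ on its large singular values gives (7), with a fixed power of $\Gamma$ in place of $\Gamma$. Apply Theorem 5 with that power.

Since $km\ge C_3hsj/30$, the total failure probability is at most

$$\Gamma^{kj/4}\big(2^s\Gamma^{-kj}+\delta^{km-O(sj)}\big)\le\Lambda^{-2}.$$

The number of terms left unmatched is at most

$$k'=O(h^4sx^{1/9})\le sx^{1/20}\le m^3,$$

which also verifies the size condition of Theorem 5. The loss of dimension is at most $3j+3+k'/m^2=O(Jx^{1/9})$. If $s\le J^{7/4}$, then $k'/m^2<1$, so $U'=V$. ■

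## 7. REDUCTION 3

The subspace on which the terms match may depend on the competitor. We now recover the lost directions.

**Theorem 9.** Let $\delta\le\Lambda^{-C}$, with $C$ a large absolute constant. Except with probability $\Lambda^{-2}$, every $\delta$-solution that is a $(J^{5/3},U,\delta)$-match with $\dim U\ge0.9J$ is a $(J^{7/4},\mathbb K^J,\delta^{0.98})$-match.

*Proof:* Arrange the order and phases according to the given match. A random choice shows that some unit vector $u$ satisfies

$$|u^H(a_r-b_r)|\ge\Lambda^{-5}\|a_r-b_r\|\quad\text{for all }r.$$

Put $c_r=\kappa_ru^H(a_r-b_r)$ for matched $r$, and $c_r=0$ otherwise. Contract the last index of the tensor with $u$, and restrict the others to $U$. This gives

$$\Big\|\sum_rc_r\chi(P_Ua_r)-\mathcal Z\Big\|\le\Lambda^{O(1)}\delta,\tag{16}$$

where $\mathcal Z$ is a combination of at most $2J^{5/3}$ cubes whose vectors and coefficients are bounded by $\Lambda$. It suffices to exclude a set $I$ of $t=\lfloor J^{7/4}\rfloor+1$ indices with $|c_r|\ge\delta^{0.99}$.

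Fix $I$, and fix $U$, $\mathcal Z$ and $(c_r)_{r\in I}$ in $\delta$-nets. There are $\delta^{-O(J^{8/3})}$ choices. Condition on the $a_r$ with $r\notin I$, and let $F_0$ be the span of their cubes on $U$. By (16), the tensor $\sum_{r\in I}c_r\chi(P_Ua_r)-\mathcal Z$ lies within $\Lambda^{O(1)}\delta$ of $F_0$. Let $p$ be the probability of this event.

Write the perturbations of the $a_r$, $r\in I$, as sums of three independent Gaussians of equal variance, and decouple. The third difference removes $\mathcal Z$ and replaces $\chi$ by $D^3\chi$. Since $\chi(\omega y)=\bar\omega\chi(y)$ for $|\omega|=1$, the phase of $c_r$ can be absorbed in the Gaussian differences.

Put $F=(D^3\chi)^{-1}(F_0)$. By (ii), with probability at least $p^8$,

$$\mathrm{dist}\Big(\sum_{r\in I}|c_r|\,u_r\otimes v_r\otimes w_r,\;F\Big)\le\Lambda^{O(1)}\delta.\tag{17}$$

Here $u_r,v_r,w_r\in\mathbb R^d$ are independent and $\lambda$-smooth, with $\lambda=1/(2\Lambda)$.

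We apply Theorem 4 over $\mathbb R$, with $\xi_r=|c_r|u_r\otimes v_r$. By (i), each $F_j$ has dimension at most $14d^3/15+td\le15d^3/16$. Apply Theorem 2 twice, with $\beta=1/100$ and $\eta=\delta^{1/1000}$, as in the proof of Theorem 3. The exceptional subspace of $\mathbb R^d$ has dimension at most

$$\frac{15d}{16(0.99)^2}\le0.99d.$$

Two uses of (5) show that each step succeeds except with probability $2\eta^{d/100}$, with $k=d/100$ and $\sigma=\eta^4\lambda^2\delta^{0.99}$.

Thus (17) has probability at most $\delta^{c_0td}$ for an absolute $c_0>0$, and $p\le\delta^{c_0td/8}$. Since $td\ge0.9J^{11/4}$ and $11/4>8/3$, the union bound over the nets proves the claim. ■

## 8. PROOF OF THEOREM 1

Fix a small absolute $x_0\le x_1$. Put $\delta=\Lambda^{-C'\ell}$, with $C'=C'(\varepsilon)$ large. We apply the following four steps to any $\delta$-solution.

1. If $R>x_0J^3$, Theorem 7 leaves $s_0=\lfloor x_0J^3\rfloor$ unmatched terms, on a subspace of dimension at least $0.95J$. Otherwise take $s_0=R$ and the whole space.
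2. Iterate Theorem 8, with $s_{i+1}=\lfloor s_i(s_i/J^3)^{1/20}\rfloor$, until $s_i<J^{5/3}$.
3. Theorem 9 gives a match on the whole space with at most $J^{7/4}$ exceptions.
4. Iterate Theorem 8 on standard subspaces until no exception remains.

Each iteration replaces $x$ by at most $x^{21/20}$, so there are $O(\ell)$ iterations. In each of steps 2 and 4, the loss of dimension is $O(x_0^{1/9}J)\le J/20$. The precision deteriorates there by a factor of at most $\Lambda^{O(\ell)}\delta^{-O(x_0^{1/100})}\le\delta^{-0.01}$. The successive sizes and precisions are deterministic, so the failure probabilities add up to $O_\varepsilon(\ell\Lambda^{-2})<1/(2\Lambda)$.

All terms now match within $\delta^{0.9}$ on the first $\lceil0.9J\rceil$ coordinates. On this fixed subspace, (16) holds at that precision for every unit $u$, with $\mathcal Z=0$. Theorem 6 then gives

$$\text{every $\delta$-solution is a $(0,\mathbb K^J,\delta^{2/3})$-match.}\tag{18}$$

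Theorem 6 also shows that the $a_r$ are at distance at least $\Lambda^{-O(1)}$ from zero and, up to phase, from each other.

It remains to obtain a linear bound. Let $v$ satisfy $\max_r\|v_r\|=1$ and $\mathrm{Im}\,a_r^Hv_r=0$ for all $r$. Put $\zeta=2\delta^{2/3}$. By the separation just noted, $a+\zeta v$ is not a match as in (18). Therefore

$$\delta<\|\mathcal C(a+\zeta v)-\mathcal C(a)\|\le\zeta\|D\mathcal C(a)v\|+\Lambda^{O(1)}\zeta^2,$$

and hence $\|D\mathcal C(a)v\|\ge\delta^{1/3}/4$.

Order any $\delta$-solution as in (18) and choose its phases optimally. Then $\mathrm{Im}\,a_r^H(b_r-a_r)=0$, and Taylor's formula gives

$$\|\mathcal C(a)-\mathcal C'(b)\|\ge\big(\delta^{1/3}/4-\Lambda^{O(1)}\delta^{2/3}\big)\max_r\|b_r-a_r\|.$$

This proves (4) when $\|\mathcal C(a)-\mathcal C'(b)\|\le\delta$. For larger errors, (4) follows because its left-hand side is at most $2\Lambda^4$. ■

**Remark 1.** If all true and competing signs are positive, as in the decomposition computed in [10], the bound on the competitor is automatic for errors at most one. Indeed, taking the double trace gives $\sum\|b_r\|^4\le\sum\|a_r\|^4+J$. Theorem 1 then applies with $\Lambda^2$ in place of $\Lambda$.

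**Remark 2.** Let an estimate of the cumulant have error $e$, of arbitrary structure. By (4), every global least-squares fit with $R$ vectors of norm at most $\Lambda$ recovers each term within $2\Lambda^{C\ell}e$. If $\mathrm E\|Y\|^8\le\Lambda^{O(1)}$, the sample cumulant of $n$ independent observations has mean error at most $\Lambda^{O(1)}/\sqrt n$. So $\Lambda^{O_\varepsilon(\ell)}$ observations suffice for accuracy $1/\Lambda$ with high probability. We do not claim that the fit can be computed efficiently. There is evidence against this for $R\gg J^2$ [16].

## 9. CONCLUSION

For large smoothed mixtures, real or complex, and bounded competing decompositions, uniqueness of the fourth-order cumulant decomposition is stable up to $(1-\varepsilon)R_*$ sources. This range is asymptotically optimal. When the norms and the inverse perturbation size are polynomial in $J$, the error amplification is polynomial for $R\le J^{3-\gamma}$, and at most $J^{O(\log\log J)}$ throughout. Our constants are very large. Whether the factor $\log\log J$ can be removed remains open.
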